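# Unsupervised Feature Selection for Bregman $k$-means Clustering: a Dichotomy, and the Optimal Trade-off for Relative Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

A number of features that depends only on $k$ suffices to approximate Euclidean $k$-means clustering. We determine exactly which separable Bregman divergences $D$ share this property. If $D(x,y)/D(y,x)$ is bounded, an unsupervised algorithm selects and reweights $k\,(\log k/\epsilon)^{O(1)}$ features and loses a factor $1+\epsilon$. For every other divergence, a constant factor $\alpha>1$ on $n$ points requires $\Omega(k\,n^{1/\alpha}/\log n)$ features when $k\le n^{1-1/\alpha}$. For relative entropy, our algorithm matches this bound up to polylogarithmic factors, for every $\alpha$.

## 1 Introduction

Lloyd's method alternates between assigning points to centers and moving each center to the mean of its points. It is best known for the squared Euclidean distance, but it applies to every Bregman divergence [5], and the divergence should suit the data. For word counts and other count data the natural choice is relative entropy, which gives information-theoretic clustering [13]. Such data typically have a very large number of features.

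Boutsidis, Mahoney, and Drineas [8] gave the first feature selection method with a guarantee for the Euclidean objective. They showed that $O(k\log k)$ rescaled features, chosen without labels, yield a constant-factor approximation. Cohen et al. [12] later obtained the factor $1+\epsilon$ with $O(k/\epsilon^2)$ features. Both proofs treat $k$-means as a constrained low-rank approximation problem, a view that is specific to the Euclidean case.

We settle for which separable Bregman divergences a result of this kind holds. The answer depends on a one-dimensional quantity: how fast the cost of a single outlier grows with the size of its cluster. If this cost stays bounded, about $k$ features suffice. Otherwise it grows at least logarithmically, and polynomially many features in $n$ are necessary. Relative entropy lies exactly on the boundary. For it we find the trade-off between accuracy and the number of features; a factor of two, for example, takes about $k\sqrt n$ features.

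Throughout, $\phi$ is a continuous, strictly convex function on an interval $I$, differentiable in the interior. Its divergence is $D(x,y)=\phi(x)-\phi(y)-\phi'(y)(x-y)$. The cost of a finite multiset $Q\subset I$ with mean $\mu$ is

$$H(Q)=\sum_{x\in Q}\phi(x)-|Q|\,\phi(\mu)=\min_y\sum_{x\in Q}D(x,y). \tag{1}$$

**Definition 1** [THE BREGMAN K-MEANS PROBLEM]
*Let $A\in I^{n\times d}$ have rows $a_1,\dots,a_n$, and let $2\le k\le n$. A $k$-partition $P$ splits the rows into at most $k$ clusters. For feature weights $w\in\mathbb R^d_{\ge0}$, its cost is*

$$F_w(P)=\sum_{t=1}^d w_tF_t(P),\qquad F_t(P)=\sum_{C\in P}H\big((a_{it})_{i\in C}\big). \tag{2}$$

*We write $F$ when all weights equal one. The problem is to find a $k$-partition attaining $F_{opt}=\min_PF(P)$.*

For $\phi(x)=x^2$ this is $k$-means, and the weight $w_t$ amounts to rescaling a column by $\sqrt{w_t}$. For $\phi(x)=x\ln x$ it amounts to rescaling by $w_t$. In that case, if the rows are word distributions of documents, $F(P)/n$ is the mutual information with the words that is lost when a document is replaced by its cluster.

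## 2 The selection algorithm and its guarantees

The cost of one copy of $x$ together with $m-1$ copies of $y$ is

$$h_m(x|y)=\phi(x)+(m-1)\phi(y)-m\,\phi\Big(y+\frac{x-y}{m}\Big). \tag{3}$$

We allow real $m\ge1$. As $m$ grows, $h_m$ increases to $h_\infty=D$; this limit also defines $D$ when $y$ is an endpoint of $I$. Our bounds are stated in terms of the *outlier ratio*

$$\rho(m,B)=\sup_{x\ne y}\frac{h_m(x|y)}{h_B(x|y)}. \tag{4}$$

Write $J(x,y)=h_2(x|y)$, which is symmetric. We call $\phi$ *quasi-symmetric* if $D(x,y)/D(y,x)$ is bounded over distinct interior points. We call it *tame* if, for some $\tau\ge1$,

$$J(x,z)\le\tau\big(J(x,y)+J(y,z)\big)\quad\text{for all }x,y,z\in I. \tag{5}$$

Quasi-symmetric functions are tame (Lemma 7), and so are all functions with a monotone second derivative (Section 7). On vectors, $h_m$ and $J$ denote sums over the coordinates.

Algorithm 1 computes a rough clustering under $J$. It then scores each feature by its share of the cost of that clustering and by its share of the separation between two centers. We use the conventions $0/0=0$ and $\max\emptyset=0$.

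---

**Input:** $A\in I^{n\times d}$, integers $k,B\ge2$, parameters $\epsilon,\delta\in(0,1/2]$.

1. Choose at most $k$ distinct rows, called *anchors*, and let $b(i)$ be the anchor nearest to $a_i$ under $J$. Choose them so that $\sum_iJ(a_i,b(i))$ is within a constant factor of the minimum.
2. Let $R_t=\sum_iJ(a_{it},b(i)_t)$ and $R=\sum_tR_t$. With $b,b'$ ranging over the anchors, compute the scores
$$\sigma_t=\frac{kR_t}{R}+\max_{b\ne b'}\frac{J(b_t,b'_t)}{J(b,b')}.$$
3. Set $q=B\,\rho(B,2)^3\,\epsilon^{-c_0}\log(n/\delta)$, for a constant $c_0=c_0(\tau)$.
4. Independently for each $t$, set $w_t=1/p_t$ with probability $p_t=\min\{1,q\sigma_t\}$, and $w_t=0$ otherwise.

**Output:** the weights $w$. The selected features are those with $w_t>0$.

Algorithm 1: Feature selection for Bregman $k$-means clustering.

---

Step 1 takes polynomial time. Indeed, Mettu and Plaxton [20] approximate $k$-median within a factor depending only on $\tau$ for any symmetric dissimilarity satisfying eqn. (5).

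**Definition 2** [ACCURATE SELECTION]
*Weights $w$ are $\alpha$-accurate if, for every $\gamma\ge1$, every $\gamma$-approximate $k$-partition for $F_w$ is $\alpha\gamma$-approximate for $F$. Let $r_\phi(n,k,\alpha)$ be the least $r$ such that every matrix with $n$ rows has $\alpha$-accurate weights with at most $r$ non-zero entries.*

**Theorem 1** *Let $\phi$ be tame. There is $c=c(\tau)$ such that, with probability at least $1-\delta$, Algorithm 1 selects at most*
$$k\,B\,\rho(B,2)^3\,\big(\log(2k)/\epsilon\big)^{c}\,\log(n/\delta)$$
*features, and every $k$-partition $P$ satisfies*

$$F(P)\le(1+\epsilon)\,\rho(n/\epsilon^{c},B)\,F_w(P). \tag{6}$$

*Moreover, $\mathbf E[F_w(P)]=F(P)$ for every $P$.*

By Markov's inequality, a fixed optimal partition has $F_w\le(1+\epsilon)F_{opt}$ with probability at least $\epsilon/(1+\epsilon)$. With $\delta=\epsilon/4$, the weights are therefore $(1+\epsilon)^2\rho(n/\epsilon^c,B)$-accurate with probability at least $0.4\epsilon$. Repeating $\lceil 6/\epsilon\rceil$ times and keeping the best resulting partition succeeds with probability $0.9$.

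The same ratio gives a lower bound. Say that a partition *respects* a set of features if it never separates two rows that agree on those features. Some minimizer of $F_w$ respects the selected features: send each row to its nearest centroid, breaking ties consistently.

**Theorem 2** *For every $\phi$ the following hold.*

1. *Let $B\ge2$ be an integer with $(k-1)B\le n$, and let $0<\epsilon<1/3$. There is a matrix with $n$ rows on which every partition that respects a set of at most $\epsilon(k-1)B$ features costs more than $(1-3\epsilon)\,\rho(n,B)\,F_{opt}$.*
2. *If $\phi$ is not tame, then $r_\phi(n,k,\alpha)\ge\lfloor n/2\rfloor$ for every finite $\alpha$.*

These bounds lead to our main classification.

**Theorem 3** *Every $\phi$ falls into one of two cases.*

1. *If $\phi$ is quasi-symmetric, then $r_\phi(n,k,1+\epsilon)\le k\,(\log(2k)/\epsilon)^{c}$ for all $n$ and all $\epsilon\in(0,1/2]$, where $c$ depends only on $\phi$. A polynomial-time algorithm returns such weights with probability $\Omega(\epsilon)$, which is boosted as above.*
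2. *Otherwise, $r_\phi(n,k,\alpha)=\Omega(k\,n^{1/\alpha}/\log n)$ for every fixed $\alpha>1$ and all $2\le k\le n^{1-1/\alpha}$.*

**Corollary 1** *For $\phi(x)=x\ln x$ on $[0,\infty)$, every fixed $\alpha>1$, and $2\le k\le n^{1-1/\alpha}$,*
$$\Omega\big(k\,n^{1/\alpha}/\log n\big)\;\le\; r_\phi(n,k,\alpha)\;\le\; k\,n^{1/\alpha}(\log n)^{O(1)}.$$
*The same holds for $\phi(x)=x\ln x+(1-x)\ln(1-x)$ on $[0,1]$.*

Two gaps remain. First, Theorems 1 and 2 differ by the factor $\rho(B,2)^3$ in the number of features. This factor is bounded in the quasi-symmetric case and polylogarithmic for relative entropy, but it can be of order $B^3$. Second, we have not optimized the exponents $c$, and for $\phi(x)=x^2$ the bound of [12] is better than ours.

## 3 Related work

The approximation factor of [8] was revised to $1+(2+\epsilon)\gamma$ in [9]. Deterministic selection was studied in [7], and [12] reached relative error. Random projections need only $O(\log(k/\epsilon)/\epsilon^2)$ dimensions [19], but they mix the features. All of these results are Euclidean.

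Algorithms and coresets for Bregman clustering usually assume that $D$ is within a constant factor of a quadratic form [3, 18]. Coresets reduce the number of points, not the number of features. Dimension reduction for the Jensen–Shannon and Hellinger divergences appears in [1], and limits on sketching divergences appear in [14]. The asymmetry of $D$ is known to control lower bounds for near neighbor search [2]. We know of no earlier lower bound on feature selection for Bregman clustering that grows with $n$.

### 3.1 Connections with the Euclidean case

Two guarantees follow from earlier work by comparing $D$ with a squared distance. If $\phi''$ lies between two positive constants, Euclidean feature selection loses their ratio. Theorem 3 replaces this loss by $1+\epsilon$. For relative entropy, Chaudhuri and McGregor [11] showed that the cost is within a factor $O(\log n)$ of the $k$-means cost of the entrywise square root of $A$. Combined with [12], this gives an $O(\log n)$-approximation from $O(k\log k)$ features. Corollary 1 determines what each constant factor requires.

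Several ingredients of our proofs are borrowed. Combining a residual score with a score for the dominant structure follows [12]. The maximum over pairs in $\sigma_t$ was used for $\ell_p$ distances by Herold et al. [15], and we bound its sum with the greedy spanner argument of [4]. The functions $h_m$ are scaled skew Jensen divergences [21]. Using averages of a few points as centers goes back to [16], and the iteration in Section 6 follows [10].

## 4 The proof of Theorem 1

The plan is to replace $D$ by its truncation $h_B$. For the truncated cost, every cluster has a good center that is an average of about $B$ rows, so few centers need to be considered. An entry that is too large to be sampled reliably costs nearly the same for all of these centers. Its contribution is then essentially independent of the partition.

### 4.1 Notation

Constants in $O(\cdot)$ depend only on $\tau$. Let $\nu$ be the measure $d\phi'$ on the interior of $I$; it has no atoms. With $x_+=\max\{x,0\}$,

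$$H(Q)=\int\min\Big\{\sum_{x\in Q}(x-\theta)_+,\ \sum_{x\in Q}(\theta-x)_+\Big\}\,d\nu(\theta). \tag{7}$$

For the function $x\mapsto(x-\theta)_+$, the first expression in eqn. (1) equals the integrand, and the general case follows by integration. (If $Q$ touches an endpoint of $I$, contract it towards its mean and pass to the limit.) In particular, adding points to $Q$ does not decrease $H(Q)$, and

$$h_m(x|y)=\int_{\theta\text{ between }x,y}\min\{|x-\theta|,\,(m-1)|\theta-y|\}\,d\nu(\theta). \tag{8}$$

Thus $h_m$ is non-decreasing in $m$, $h_m/(m-1)$ is non-increasing, and $J$ is monotone under inclusion of intervals.

### 4.2 Sampling and rescaling

Put $e_{it}=J(a_{it},b(i)_t)$ and $e_i=\sum_te_{it}$. A column with $\sigma_t=0$ is constant, and we discard it. For all other columns $\mathbf E[w_t]=1$, which proves the last claim of Theorem 1.

Any $k$-partition with any centers $y_C\in I^d$ satisfies

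$$R=O(1)\sum_{C}\sum_{i\in C}J(a_i,y_C). \tag{9}$$

Indeed, moving $y_C$ to the nearest row of $C$ multiplies each term by at most $2\tau$, and Step 1 applies.

**Lemma 1** $\sum_t\sigma_t\le k\,(\log 2k)^{O(1)}$.

*Proof:* Let $h=2\lceil\log_2k\rceil$. Scan the pairs of anchors in increasing order of $J$, and add a pair as an edge unless a path of at most $h$ edges already joins it. The resulting graph has no cycle of length at most $h$. It therefore has no subgraph of minimum degree three, and so it has at most $2k$ edges.

Every pair $b,b'$ is joined by a path of at most $h$ edges $\{u,v\}$, each with $J(u,v)\le J(b,b')$. Applying eqn. (5) recursively along this path gives
$$\frac{J(b_t,b'_t)}{J(b,b')}\le\tau^{\lceil\log_2h\rceil}\sum_{\text{all edges }\{u,v\}}\frac{J(u_t,v_t)}{J(u,v)}.$$
Now sum over $t$. The first terms of the scores add at most $k$. ⋄

Call $z\in\mathbb R^d$ *$(\beta_1,\beta_2)$-spread* if $|z_t|\le\beta_1\sigma_t$ for all $t$ and $\|z\|_1\le\beta_2$. The terms of $\sum_t(1-w_t)z_t$ are then independent and centered. They are bounded by $\beta_1/q$ and have total variance at most $\beta_1\beta_2/q$. Let $X$ be the maximum of zero and of these sums over a finite family $\mathcal Z$ of such vectors. Put $\Psi(u)=\sqrt{\beta_1\beta_2u/q}+\beta_1u/q$. Bernstein's maximal inequality [6, Chapter 2] and Talagrand's inequality [17] give, respectively,

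$$\mathbf E[X]=O\big(\Psi(\ln 2|\mathcal Z|)\big),\qquad \mathbf{Pr}\big[X>2\mathbf E[X]+O(\Psi(u))\big]\le e^{-u}. \tag{10}$$

### 4.3 Preliminary lemmas

Fix $\eta>0$ smaller than a suitable constant depending on $\tau$. The first lemma says that the measure $\nu$ of a tame function cannot concentrate in the middle of an interval.

**Lemma 2** *There is an integer $N$ with $4\le N\le\eta^{-O(1)}$ such that, whenever $[y-\ell,y+\ell]$ lies in the interior of $I$,*
$$\nu[y-4\ell/N,\;y+4\ell/N]\le\eta\,\nu[y-\ell,\;y+\ell].$$

*Proof:* Let $V(\ell)=\nu[y-\ell,y+\ell]$ and $s=1/(4\tau)$. By eqn. (8), $J(y-\ell,y+\ell)\ge\frac34\ell\,V(s\ell)$, while
$$J(y-\ell,y)+J(y,y+\ell)\le s\ell\,V(s\ell)+\tfrac\ell2\big(V(\ell)-V(s\ell)\big).$$
Eqn. (5) now gives $V(s\ell)\le\frac{\tau}{\tau+1}V(\ell)$. Iterate this $\lceil(\tau+1)\ln(1/\eta)\rceil$ times. ⋄

**Lemma 3** *If $|Q|\le n$ and $y\in I$, then $H(Q)\le(1+4\eta)\sum_{x\in Q}h_{Nn}(x|y)$.*

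*Proof:* Translate so that $y=0$. Let $S^+=\sum x_+$, $S^-=\sum(-x)_+$, $u=\min\{S^+,S^-\}$, and $\ell=u/(2n)$. Let $g$ be the integrand of $H(Q)$, and let $f$ be the integrand of $\sum_xh_{Nn}(x|0)$. For $\theta>0$, with $S(\theta)=\sum(x-\theta)_+\le S^+$,
$$g(\theta)\le\min\{S(\theta),\,n\theta+S^-\},\qquad f(\theta)\ge\min\{S(\theta),\,(Nn-1)\theta\}.$$
Hence $g\le f+u$. If $\theta\ge4\ell/N$, then $(Nn-1)\theta\ge n\theta+u$, and so $g\le f$, whichever of $S^+,S^-$ equals $u$. If also $\theta\le\ell$, then $S(\theta)\ge S^+-n\theta\ge u/2$, and so $f\ge u/2$. The symmetric statements hold for $\theta<0$.

If $u=0$ we are done. Otherwise $Q$ has points at distance at least $2\ell$ on both sides of $0$, and Lemma 2 gives
$$\int(g-f)\,d\nu\le u\,\nu\{|\theta|\le4\ell/N\}\le\frac{\eta u}{1-\eta}\,\nu\{4\ell/N<|\theta|\le\ell\}\le4\eta\int f\,d\nu.\qquad\diamond$$

The next lemma lets us move a center, provided that we raise the truncation level.

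**Lemma 4** *For all $x,y,y'\in I$ and $m\ge2$,*
$$(1-3\eta)\,h_m(x|y)\le h_{Nm}(x|y')+Nm\,J(y,y').$$

*Proof:* By reflection, assume $y<x$. If $y'\le y$, compare the integrands. If $y'\ge x$, use $h_m(x|y)\le mJ(y,x)\le mJ(y,y')$.

Otherwise translate so that $y<y'=0<x$, and let $2\ell=\min\{|y|,x\}$. On $[y,x]$, the integrand of $h_m(x|y)$ is
$$g(\theta)=\min\{x-\theta,\,(m-1)(\theta-y)\}\le(m-1)(2\ell+|\theta|).$$
For $|\theta|\ge4\ell/N$ this is at most $(Nm-1)|\theta|$. In that range, $g$ is therefore at most the integrand of $h_{Nm}(x|0)$ when $\theta>0$, and at most that of $Nm\,J(y,0)$ when $\theta<0$.

Since $g$ is concave and non-negative on $[-2\ell,2\ell]$, it varies by a factor of at most three on $[-\ell,\ell]$. By Lemma 2, the range $|\theta|\le4\ell/N$ contributes at most $3\eta\,h_m(x|y)$. ⋄

**Lemma 5** *Let $m\ge2$ be an integer and $M=\lceil m/\eta\rceil$. For all weights $w$ and every cluster $C$, some average $\bar y$ of fewer than $M$ rows of $C$, with repetitions allowed, satisfies*
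$$\sum_{i\in C}\sum_tw_t\,h_m(a_{it}|\bar y_t)\le F_w(C)/(1-\eta),$$
*where $F_w(C)$ is the contribution of $C$ to eqn. (2).*

*Proof:* Draw rows $X_1,\dots,X_M$ of $C$ uniformly and independently, and let $Y_j$ be the average of the first $j$. In each coordinate, eqn. (3) telescopes:
$$\sum_{j=2}^Mh_j(X_{jt}|Y_{j-1,t})=\sum_{j=1}^M\phi(X_{jt})-M\phi(Y_{Mt}).$$
Multiply by $w_t$ and sum over $t$. By Jensen's inequality, the right side has expectation at most $MF_w(C)/|C|$. On the left, keep the terms with $j\ge m$, of which there are at least $(1-\eta)M$, and use $h_j\ge h_m$. Since $X_j$ is independent of $Y_{j-1}$, some value of some $Y_{j-1}$ has the required property. ⋄

### 4.4 The proof of eqn. (6)

We state the main step in a form that Section 6 can reuse. Put $B_2=N^2B$, $K=\rho(B_2,2)$, and $M=\lceil B_2/\eta\rceil$.

**Lemma 6** *Suppose that $A$ has $n_0$ distinct rows, that equal rows have the same anchor, and that the scores are computed from any numbers $R_t\ge\sum_ie_{it}$. Let $\Lambda=\ln(2k\min\{n,n_0d\}/\delta)$, and let $q$ be at least a sufficiently large constant times $K^3M\Lambda/\eta^2$. With probability at least $1-\delta$, every $2k$-partition $P$ has centers $y_C\in I^d$ such that*
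$$T:=\sum_{C\in P}\sum_{i\in C}h_B(a_i|y_C)\le(1+O(\eta))F_w(P)+O(\eta)R.$$

*Proof:* **Step 1: separating a term that ignores the partition.** For $y\in I^d$, define
$$L_{it}=(1-3\eta)\,h_{NB}(a_{it}|b(i)_t),\qquad G_{it}(y)=\min\big\{h_{B_2}(a_{it}|y_t)-L_{it},\ B_2\,J(y_t,b(i)_t)\big\}.$$
Lemma 4 with $m=B$ gives

$$(1-3\eta)^2\,h_B(a_{it}|y_t)\le L_{it}+G_{it}(y)\le h_{B_2}(a_{it}|y_t). \tag{11}$$

We also have

$$|G_{it}(y)|\le B_2\,J(y_t,b(i)_t),\qquad |G_{it}(y)|\le\tau K\big(e_{it}+J(y_t,b(i)_t)\big). \tag{12}$$

The first bound follows from Lemma 4 with $m=NB$. For the second, eqn. (11) gives $|G_{it}|\le\max\{L_{it},h_{B_2}(a_{it}|y_t)\}$, and we apply $h_{B_2}\le KJ$ and eqn. (5). Finally, define
$$\lambda_i(y)=\max\Big\{J(y,b(i)),\ \max_t\frac{J(y_t,b(i)_t)}{K\sigma_t}\Big\}.$$

**Step 2: choosing the centers.** Fix $w$ and a cluster $C$. Let $b$ be an anchor minimizing $\sum_{i\in C}J(b(i),b)$, and let
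$$W=R/k+\sum_{i\in C}J(b(i),b).$$
Let $v$ be the largest of these $|C|+1$ summands. Choose $\omega=2^jv$, with $j$ an integer in $[-\log_2n,1]$, such that $W/|C|\le\omega\le2W/|C|$. Take $\bar y$ from Lemma 5 with $m=B_2$, and set
$$(y_C)_t=\begin{cases}\bar y_t&\text{if }J(\bar y_t,b_t)\le2\tau^2K\sigma_t\,\omega,\\ b_t&\text{otherwise.}\end{cases}$$

These replacements do not increase the truncated cost. By eqn. (5) and the definition of $\sigma_t$, we have $U_t:=\sum_{i\in C}J(a_{it},b_t)\le\tau\sigma_tW$. In a replaced coordinate, therefore,
$$\sum_{i\in C}h_{B_2}(a_{it}|\bar y_t)\ge\frac{|C|}{\tau}J(\bar y_t,b_t)-U_t\ge KU_t\ge\sum_{i\in C}h_{B_2}(a_{it}|b_t).$$
Consequently,

$$\sum_{i\in C}\sum_tw_t\,h_{B_2}\big(a_{it}|(y_C)_t\big)\le F_w(C)/(1-\eta). \tag{13}$$

Next, $J((y_C)_t,b(i)_t)\le\tau\sigma_t\big(2\tau^2K\omega+J(b,b(i))\big)$, and so
$$\sum_{i\in C}\lambda_i(y_C)\le5\tau^3W+\sum_{i\in C}J(y_C,b(i)).$$
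Comparing $b$ with the anchor nearest to $y_C$ gives $W\le R/k+2\tau\sum_{i\in C}J(y_C,b(i))$. Also $J(y_C,b(i))\le\tau\big(e_i+h_B(a_i|y_C)\big)$. Summing over the clusters of a $2k$-partition, we obtain

$$\sum_{C}\Big(R/k+\sum_{i\in C}\big(e_i+\lambda_i(y_C)\big)\Big)=O(R+T). \tag{14}$$

Every $y_C$ lies in a set $\mathcal Y$ that does not depend on $w$. There are at most $(n_0+1)^M$ choices of $\bar y$, $k$ choices of $b$, and $(k^2+1)(\log_2n+2)$ choices of $\omega$. For fixed $\bar y$ and $b$, varying $\omega$ yields at most $d+1$ different vectors. Hence $\ln(2|\mathcal Y|/\delta)=O(M\Lambda)$.

**Step 3: concentration.** Fix $y\in\mathcal Y$ and omit it from the notation. For rows $i$ and sets of rows $C$, consider the vectors
$$z^{(i)}_t=\frac{G_{it}}{e_i+\lambda_i},\qquad z^{(C)}_t=\frac{\sum_{i\in C}G_{it}}{R/k+\sum_{i\in C}(e_i+\lambda_i)}.$$
By eqn. (12), the vectors $z^{(i)}$ are $(B_2K,\tau K)$-spread. By the second bound in eqn. (12) and $R_t\le\sigma_tR/k$, the vectors $z^{(C)}$ are $(\tau K^2,\tau K)$-spread.

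Let $X_{row}$ and $X_{set}$ be the corresponding maxima from Section 4.2. Each $z^{(C)}$ is a convex combination of zero and the vectors $z^{(i)}$, so $X_{set}\le X_{row}$. There are at most $n_0$ distinct vectors $z^{(i)}$, and the first part of eqn. (10) gives $\mathbf E[X_{set}]\le\mathbf E[X_{row}]\le\eta$.

Now apply the second part of eqn. (10) to $X_{set}$, with $u=\ln(2|\mathcal Y|/\delta)$. With probability at least $1-\delta/2$, for all $y\in\mathcal Y$ and all $C$,

$$\sum_t(1-w_t)\sum_{i\in C}G_{it}(y)\le O(\eta)\Big(R/k+\sum_{i\in C}\big(e_i+\lambda_i(y)\big)\Big). \tag{15}$$

Bounding the mean through rows and the tail through sets is what makes $M$ appear only once in the requirement on $q$.

The vector with entries $\sum_iL_{it}/R$ is $(K,K)$-spread. So, with probability at least $1-\delta/2$,

$$\sum_t(1-w_t)\sum_iL_{it}\le\eta R. \tag{16}$$

**Step 4: summing up.** Eqns. (13) and (11) give
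$$\frac{F_w(P)}{1-\eta}\ge\sum_C\sum_{i\in C}\sum_tw_t\big(L_{it}+G_{it}(y_C)\big).$$
By eqns. (14)–(16), replacing every $w_t$ by one increases the right side by at most $O(\eta)(R+T)$. By eqn. (11), the resulting sum is at least $(1-3\eta)^2T$. Rearranging proves the lemma. ⋄

To prove Theorem 1, let $\eta$ be a sufficiently small constant multiple of $\epsilon$. Since $K\le2N^2\rho(B,2)$, the value of $q$ in Algorithm 1 meets the requirement of Lemma 6, with failure probability $\delta/2$, once $c_0$ is large enough.

For a $k$-partition, eqn. (9) gives $R=O(T)$, and so $T\le(1+O(\eta))F_w(P)$. Applying Lemma 3 to each cluster and each feature,
$$F(P)\le(1+4\eta)\sum_C\sum_{i\in C}h_{Nn}(a_i|y_C)\le(1+4\eta)\,\rho(Nn,B)\,T.$$
This proves eqn. (6). By the Chernoff bound, $O(q\sum_t\sigma_t+\ln(2/\delta))$ features are selected with probability at least $1-\delta/2$, and Lemma 1 completes the proof. ⋄

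The proof uses $\phi$ only through one-dimensional inequalities that are invariant under scaling $\phi$. It therefore also applies when the features already carry positive weights.

## 5 The proof of Theorem 2

For the first part, let $d=(k-1)B$ and fix $x\ne y$. Set $a_{tt}=x$ for $t\le d$, and set all other entries to $y$. Split the first $d$ rows into $k-1$ clusters of size $B$, and put the remaining rows in one cluster. This shows that $F_{opt}\le d\,h_B(x|y)$.

Now select $r\le\epsilon d$ features. The $n-r$ rows whose indices are not selected agree on the selected features, so a respecting partition keeps them together. Each unselected feature then costs at least
$$h_{n-r}(x|y)\ge\frac{n-r-1}{n-1}\,h_n(x|y)\ge(1-2\epsilon)\,h_n(x|y).$$
The total is at least $(1-\epsilon)(1-2\epsilon)\,d\,h_n(x|y)$. It remains to choose $x,y$ close enough to the supremum in eqn. (4).

For the second part, let $d=\lfloor n/2\rfloor$. As $\phi$ is not tame, there are $x,y,z$ with $J(x,z)>\alpha dn\,(J(x,y)+J(y,z))$. Let feature $t$ equal $x$ in row $t$, $z$ in row $d+t$, and $y$ elsewhere. Separating the first $d$ rows from the others gives $F_{opt}\le dn\,(J(x,y)+J(y,z))$.

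If any feature $t$ is omitted, rows $t$ and $d+t$ agree on all selected features. A respecting partition then costs at least $J(x,z)>\alpha F_{opt}$. ⋄

## 6 The proof of Theorem 3

### 6.1 A gap in the growth of the outlier ratio

**Lemma 7** *If $\phi$ is quasi-symmetric, then $\kappa:=\rho(\infty,2)$ is finite, $\phi$ is tame with $\tau=\kappa$, and $\rho(\infty,B)\le1+\eta$ for some integer $B\le\eta^{-O(1)}$. Otherwise, $\rho(n,B)\ge\ln n/\ln B$ for all $2\le B\le n$.*

*Proof:* By continuity of $h_m$ for finite $m$, it suffices to consider interior points $x,y$. For $s\ge0$, put $x_s=y+e^{-s}(x-y)$ and $f(s)=e^sD(x_s,y)$. Then

$$h_m(x_s|y)=e^{-s}\big(f(s)-f(s+\ln m)\big). \tag{17}$$

Thus $f$ is non-increasing, and it tends to zero because $\phi$ is differentiable at $y$.

Suppose that $\phi$ is quasi-symmetric. With $u=(x+y)/2$,
$$J(x,y)=D(x,u)+D(y,u),\qquad D(x,y)=J(x,y)+2D(u,y).$$
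Since $D(u,y)$ is at most a constant times $D(y,u)$, the number $\kappa$ is finite. By eqn. (1), $J(x,z)\le D(x,y)+D(z,y)$, which gives eqn. (5) with $\tau=\kappa$. Eqn. (17) with $m=2$ gives $f(s+\ln2)\le(1-1/\kappa)f(s)$. Hence $h_B\ge\big(1-(1-1/\kappa)^{\lfloor\log_2B\rfloor}\big)D$, as required.

Now let $\phi$ be arbitrary, and suppose that $\beta:=\rho(n,B)\ln B/\ln n<1$. By eqn. (17),
$$f(s)-f(s+\ln n)\le\rho(n,B)\big(f(s)-f(s+\ln B)\big).$$
Integrating over $s\ge0$ gives $\int_0^{\ln n}f\le\rho(n,B)\int_0^{\ln B}f$. As $f$ is non-increasing, $f(\ln n)\le\beta f(0)$. Therefore
$$(1-\beta)D(x,y)\le h_n(x|y)\le nJ(x,y)\le nD(y,x),$$
and $\phi$ is quasi-symmetric. ⋄

For the second part of Theorem 3, apply Theorem 2 with $\epsilon=1/\ln n$ and $B=\lfloor(n/e^3)^{1/\alpha}\rfloor$, for large $n$. Then $(k-1)B\le n$, and Lemma 7 gives $(1-3\epsilon)\rho(n,B)\ge\alpha$. So $r_\phi(n,k,\alpha)>(k-1)B/\ln n$.

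### 6.2 Removing the dependence on $n$

Let $\phi$ be quasi-symmetric. Theorem 1 and Lemma 7 prove the first part of Theorem 3 up to a factor $\log n$. We first replace $\log n$ by $\log(dk/\eta)$, and then iterate. We use the identity

$$D(x,y)=D(x,b)+D(b,y)+(\phi'(b)-\phi'(y))(x-b), \tag{18}$$

together with the following bound, valid for $0<\zeta\le1/2$:

$$|\phi'(b)-\phi'(y)|\,|x-b|\le2\kappa\zeta\,J(b,y)+\zeta^{-O(1)}J(x,b). \tag{19}$$

To prove eqn. (19), note that $(v-u)\,\nu[u,v]=D(u,v)+D(v,u)\le2\kappa J(u,v)$. This settles the case $|x-b|\le\zeta|y-b|$.

By eqn. (8), the same inequality shows that $[u,v]$ keeps at least a fraction $1/(2\kappa)$ of its mass when pieces of length $(v-u)/(4\kappa)$ are cut from both ends. So lengthening an interval within $I$ by the factor $1+1/(4\kappa)$ multiplies its mass by at most $2\kappa$. If $|x-b|>\zeta|y-b|$, the mass between $b$ and $y$ is therefore at most $\zeta^{-O(1)}$ times the mass between $b$ and $x$, and eqn. (19) follows.

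**Lemma 8** *There is a random matrix $A'$, whose rows are copies of rows of $A$ and keep their anchors, with the following property. For each fixed $k$-partition $P$ of $A$, both statements below hold together with probability at least $1/2$.*

1. *$A'$ has $(dk/\eta)^{O(1)}$ distinct rows, and its residuals $e_{it}$ in each column $t$ sum to at most $2R_t$.*
2. *Some $2k$-partition $P'$ of $A'$ has costs $F'_t(P')$ with $|F'_t(P')-F_t(P)|=O(\eta)(F_t(P)+R_t)$ for all $t$.*

*Proof:* Let $L$ be a sufficiently large fixed power of $dk/\eta$. Let $\pi_i$ be $\min\{1,L^2\sum_te_{it}/R_t\}$, rounded up to the reciprocal of an integer if it is positive. Independently, let $\xi_i=1/\pi_i$ with probability $\pi_i$, and $\xi_i=0$ otherwise. The matrix $A'$ consists of $\xi_i$ copies of each row $i$, and $n$ further copies of each anchor.

We have $\sum_i\pi_i\le2L^2d$ and $\mathrm{Var}(\xi_i)\,e_{it}\le R_t/L^2$. By the inequalities of Markov and Chebyshev, the first statement holds with probability $0.8$.

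Call the rows that share a cluster of $P$ and an anchor a *cell*. There are at most $k^2$ cells. A row $i$ in a cell $S$ is *light* if $\pi_i<\min\{1,L/|S|\}$, and *heavy* otherwise. The light rows of a cell have $\sum_ie_{it}\le R_t/L$. The heavy rows have $\mathrm{Var}(\xi_i)\le|S|/L$.

To form $P'$, replace each heavy row in a cluster of $P$ by its $\xi_i$ copies, and each light row by one copy of its anchor. Group all remaining rows of $A'$ by anchor. In column $t$, these extra clusters cost at most $\kappa\sum_{i\text{ light}}\xi_ie_{it}$. By Markov's inequality, this is at most $\eta R_t$ for all $t$ with probability $0.9$.

Fix a column $t$ and a cell $S$ with anchor $b$. Consider the three sums over its heavy rows
$$\sum(\xi_i-1)D(a_{it},b_t),\qquad\sum(\xi_i-1),\qquad\sum(\xi_i-1)(a_{it}-b_t).$$
With probability $0.9$, all such sums, for all cells and columns, are at most $L^{1/4}$ standard deviations in absolute value. Eqn. (18) and eqn. (19) with $\zeta=1/2$ then give, simultaneously for all $y\in I$,
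$$\Big|\sum_{\text{heavy}}(\xi_i-1)D(a_{it},y)\Big|\le O(L^{1/4})\Big(\sum_{\text{heavy}}\mathrm{Var}(\xi_i)\big(e_{it}+J(b_t,y)\big)^2\Big)^{1/2}=O(L^{-1/4})\big(R_t+|S|J(b_t,y)\big).$$
With $\zeta=\eta$, the same equations give
$$\sum_{\text{light}}|D(a_{it},y)-D(b_t,y)|\le2\kappa\eta\,|S|J(b_t,y)+\eta^{-O(1)}R_t/L.$$
Also, $|S|J(b_t,y)\le\tau\sum_{i\in S}(e_{it}+D(a_{it},y))$. So the cost of the cell at any center $y$ changes by at most
$$O(\eta)\sum_{i\in S}\big(e_{it}+D(a_{it},y)\big)+\eta R_t/k^2.$$
Sum over the cells of each cluster, minimize over $y$, and sum over the clusters. ⋄

Take $B$ from Lemma 7, and run Algorithm 1 with $q=\eta^{-O(1)}\log(dk/\delta)$. The matrix $A'$ is used only in the analysis and is independent of $w$.

For each $A'$ satisfying the first statement of Lemma 8, Lemma 6 applies with the numbers $2R_t$, which give the same scores. By Markov's inequality, with probability at least $1-4\delta$ over $w$, those $A'$ for which its conclusion fails have probability at most $1/4$. By eqn. (10), we also have $\sum_tw_tR_t\le2R$ with probability at least $1-\delta$.

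For such $w$ and any $k$-partition $P$, some $A'$ satisfies the conclusions of both lemmas. Since $F'(P')\le\rho(\infty,B)T$, where $T$ refers to $P'$, we get
$$F(P)\le(1+O(\eta))F_w(P)+O(\eta)R.$$
Eqn. (9), applied to the centroids, gives $R=O(F(P))$. After adjusting constants, one run therefore keeps $k(\log(dk/\delta)/\epsilon)^{O(1)}$ features and achieves $F\le(1+\epsilon)F_w$ on all $k$-partitions, with probability $1-\delta$.

Now repeat on the weighted features. When $d_j$ features remain, use the parameters $\epsilon/\log d_j$ and $\delta/\log d_j$, and abort if a round exceeds its size bound. While $d_j$ exceeds a suitable fixed power of $k/(\epsilon\delta)$, we have $d_{j+1}\le\sqrt{d_j}$. The errors therefore sum to $O(\epsilon)$, and the failure probabilities sum to $O(\delta)$.

One last run, with parameters $\epsilon$ and $\delta$, leaves $k(\log(k/\delta)/\epsilon)^{O(1)}$ features. The product of the weights is unbiased. Taking $\delta$ to be a small multiple of $\epsilon$, applying Markov's inequality as in Section 2, and rescaling $\epsilon$ completes the proof. ⋄

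## 7 Relative entropy and other examples

**Tameness.** Suppose that $\phi''$ is non-decreasing, and let $x<y<z$ and $\Delta=z-y$. (When $y$ is not between $x$ and $z$, eqn. (5) holds by monotonicity of $J$.) Below $z-2\Delta$, the integrand of $J(x,z)$ is at most twice that of $J(x,y)$. Above that point, it is at most the integrand of $J(x',z)$, where $x'=\max\{x,z-4\Delta\}$. Contracting $[x',z]$ onto $[y,z]$ gives $J(x',z)\le16J(y,z)$.

So eqn. (5) holds with $\tau=16$. By reflection, the same is true when $\phi''$ is non-increasing, and hence for sums of functions of either kind. This covers both functions in Corollary 1.

**Proof of Corollary 1.** For $\phi(x)=x\ln x$, $y>0$, and $u=x-y$, the function in eqn. (17) is
$$f(s)=u\int_0^1\ln\big(1+\lambda e^{-s}u/y\big)\,d\lambda.$$
It is convex in $s$ for either sign of $u$. Hence $h_m(x|y)/\ln m$ is non-increasing in $m$. Since $h_m(x|0)=x\ln m$, we conclude that
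$$\rho(m,B)=\ln m/\ln B\qquad(2\le B\le m).$$
Relative entropy thus meets the bound of Lemma 7 with equality. The same formula holds for $x\ln x+(1-x)\ln(1-x)$. The upper bound passes to sums, and the lower bound follows from Lemma 7, since $D(x,0)=\infty$ for $x>0$.

Theorem 3 now gives the lower bound in Corollary 1. For the upper bound, apply Theorem 1 with $\epsilon=1/\ln n$, $\delta=\epsilon/4$, and
$$B=\big\lceil(n/\epsilon^c)^{(1+\epsilon)^2/\alpha}\big\rceil=n^{1/\alpha}(\log n)^{O(1)}.$$
For large $n$ we have $(1+\epsilon)^2\rho(n/\epsilon^c,B)\le\alpha$, while $\rho(B,2)=\log_2B$. ⋄

The lower bound persists when the rows must be probability vectors. Take the matrix $A$ of Section 5 for the second function in Corollary 1, append the columns $1-A$, and divide by $d$. A column and its complement distinguish the same row, so the argument is unchanged.

Table 1 collects the resulting picture. The power functions are quasi-symmetric by homogeneity. For $-\ln x$, the ratio is approached as $y\to0$. For $\ln(1+e^x)$, the value $J(-u,u)$ grows linearly in $u$, while $J(0,\pm u)$ stays bounded.

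| $\phi(x)$ | Objective | $\rho(n,B)$ | Features for a fixed factor $\alpha>1$ |
|---|---|---|---|
| $x^2$ | $k$-means | $\frac{1-1/n}{1-1/B}$ | $O(k)$ [12] |
| $x^\beta$, $\beta>1$ | power divergence | $1+B^{-\Omega(1)}$ | $k(\log 2k)^{O(1)}$ |
| $x\ln x$ | relative entropy | $\ln n/\ln B$ | $\tilde\Theta(k\,n^{1/\alpha})$ |
| $x\ln x+(1-x)\ln(1-x)$ | logistic loss | $\ln n/\ln B$ | $\tilde\Theta(k\,n^{1/\alpha})$ |
| $-\ln x$ | Itakura–Saito | $\frac{n-1}{B-1}$ | $\Omega(n)$, already for $k=2$ |
| $\ln(1+e^x)$ | not tame | – | at least $\lfloor n/2\rfloor$ |

Table 1: Bounds for specific divergences. The notation $\tilde\Theta$ hides powers of $\log n$ and assumes $k\le n^{1-1/\alpha}$.

## References

[1] A. Abdullah, R. Kumar, A. McGregor, S. Vassilvitskii, and S. Venkatasubramanian. Sketching, embedding and dimensionality reduction in information theoretic spaces. In *AISTATS*, 2016.

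[2] A. Abdullah and S. Venkatasubramanian. A directed isoperimetric inequality with application to Bregman near neighbor lower bounds. In *STOC*, 2015.

[3] M. R. Ackermann, J. Blömer, and C. Sohler. Clustering for metric and nonmetric distance measures. *ACM Transactions on Algorithms*, 6(4), 2010.

[4] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares. On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 9, 1993.

[5] A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh. Clustering with Bregman divergences. *Journal of Machine Learning Research*, 6, 2005.

[6] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[7] C. Boutsidis and M. Magdon-Ismail. Deterministic feature selection for $k$-means clustering. *IEEE Transactions on Information Theory*, 59(9), 2013.

[8] C. Boutsidis, M. W. Mahoney, and P. Drineas. Unsupervised feature selection for the $k$-means clustering problem. In *NIPS*, 2009.

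[9] C. Boutsidis, A. Zouzias, M. W. Mahoney, and P. Drineas. Randomized dimensionality reduction for $k$-means clustering. *IEEE Transactions on Information Theory*, 61(2), 2015.

[10] V. Braverman, S. H.-C. Jiang, R. Krauthgamer, and X. Wu. Coresets for clustering in excluded-minor graphs and beyond. In *SODA*, 2021.

[11] K. Chaudhuri and A. McGregor. Finding metric structure in information theoretic clustering. In *COLT*, 2008.

[12] M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. In *STOC*, 2015.

[13] I. S. Dhillon, S. Mallela, and R. Kumar. A divisive information-theoretic feature clustering algorithm for text classification. *Journal of Machine Learning Research*, 3, 2003.

[14] S. Guha, P. Indyk, and A. McGregor. Sketching information divergences. *Machine Learning*, 72, 2008.

[15] M. G. Herold, D. Nanongkai, J. Spoerhase, N. Varma, and Z. Wu. Sublinear data structures for nearest neighbor in ultra high dimensions. arXiv:2503.03079, 2025.

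[16] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In *SoCG*, 1994.

[17] T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Annals of Probability*, 33(3), 2005.

[18] M. Lucic, O. Bachem, and A. Krause. Strong coresets for hard and soft Bregman clustering with applications to exponential family mixtures. In *AISTATS*, 2016.

[19] K. Makarychev, Y. Makarychev, and I. Razenshteyn. Performance of Johnson–Lindenstrauss transform for $k$-means and $k$-medians clustering. In *STOC*, 2019.

[20] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32(3), 2003.

[21] F. Nielsen and S. Boltz. The Burbea–Rao and Bhattacharyya centroids. *IEEE Transactions on Information Theory*, 57(8), 2011.
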